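# A $d^{3/2}$ Sample Size Threshold for Random-Direction Minimum Error Rate Training with Gaussian Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—Minimum-error-rate (MER) training tunes a linear decoder by exact line searches on the evaluation metric. Experiments show that it breaks down as the number $d$ of features grows. This paper locates the breakdown for the random-direction version of the algorithm. The model has $N$ sentences with two candidates each, independent Gaussian feature differences, and bounded nonzero integer differences in error count. Let $N=d^\alpha$. For $1<\alpha<3/2$, even $\exp(d^c)$ line searches from a random start reach only vanishing correlation with any given target vector, whatever the error counts are. For $\alpha>3/2$ and error counts that follow a single-index model, $O(d)$ line searches recover the target to any fixed accuracy. In the same model, one batch perceptron-style update needs only $O(d)$ sentences. The failure occurs even when the training score increases monotonically toward a global optimum and uniformly approximates the test score.**

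***Index Terms*—Statistical machine translation, minimum error rate training, random search, sample complexity.**

## I. Introduction

A linear translation model represents a candidate $\mathbf z$ by a feature vector $F(\mathbf z)\in\mathbb R^d$. The decoder returns the candidate with the largest score

$$s_w(\mathbf z)=w\cdot F(\mathbf z).$$

MER training [2] chooses $w$ by maximizing the evaluation metric on a development set, along one line at a time. The metric is piecewise constant on each line, so every line search can be solved exactly.

Tillmann and Zhang [1] found that MER training and their perceptron-style algorithms perform about equally well with six or seven features. They argued that line search cannot cope with a high-dimensional feature space, whereas online updates can. Later experiments supported this view [3], [4]. The reason is not obvious: on a smooth, well-conditioned concave objective, $O(d)$ exact searches along random lines reach any fixed accuracy [5].

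This paper proves such a separation and determines its size, for random search directions, Gaussian features and two candidates per sentence. The resource that MER training lacks is data. Up to logarithmic factors, its threshold is $d^{3/2}$ sentences, although a number linear in $d$ suffices for learning.

The exponent comes from the following calculation, in which logarithms are ignored.

- A step of relative size $s$ changes about $Ns$ decisions. If it improves the training score at all, chance typically makes the improvement at least $\sqrt{Ns}$.
- The score can rise by only $O(N)$ in total. So there are only about $\sqrt{N/s}$ such steps.
- Each step increases the correlation with the target by at most $s/\sqrt d$. Once the correlation is a positive constant, steps larger than $1/\sqrt d$ decrease it.

The total progress is therefore at most $\sqrt{Ns/d}\le\sqrt{N/d^{3/2}}$. The main difficulty lies in the first claim. The algorithm chooses its own step sizes, which may be arbitrarily small, and there are weight vectors near which hardly any decision changes. We must show that the trajectory avoids these vectors at every scale.

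Section II gives the model, the theorems and two concentration lemmas. Section III proves failure below the threshold, and Section IV proves success above it. Section V discusses earlier work and the limits of the result. The multiscale estimate used in Section III is proved in the Appendix.

## II. Two-Candidate Model

### A. Model and Algorithm

Sentence $i$ has two candidates $\mathbf z_i,\mathbf z_i'$, as it does after the seed initialization of [1]. Let $x_i=F(\mathbf z_i)-F(\mathbf z_i')$. Let $y_i$ be the number of errors in $\mathbf z_i'$ minus the number in $\mathbf z_i$. Up to an additive constant, the training score is

$$G(w)=\sum_{i=1}^N y_i\,\mathbf 1[x_i\cdot w>0].$$

**Throughout the paper, the $x_i$ are independent $\mathcal N(0,I_d)$ vectors, and the $y_i$ are integers with $1\le|y_i|\le b$ for a fixed $b$.**

Table I shows the algorithm. It combines the line search of [2] with random directions, as in [6], [7].

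**TABLE I. MER TRAINING WITH RANDOM DIRECTIONS**

```
input: a nonzero vector w_0, chosen independently of the data
for each round j = 1, 2, ...
    draw u_j from N(0, I/d)
    cut the t-axis into open intervals at the zeros of
        x_i · (w_{j-1} + t u_j),  i = 1, ..., N
    select the interval on which G(w_{j-1} + t u_j) is largest
        (on ties, the one whose far endpoint is nearest to 0)
    if it does not strictly improve on G(w_{j-1}):  t_j = 0
    else if it is bounded:  t_j = its midpoint
    else:  t_j = its point at distance |w_{j-1}| from its endpoint
    w_j = w_{j-1} + t_j u_j
```

The *size* of step $j$ is $s_j=|t_j|/\|w_{j-1}\|$, and its *gain* is $G(w_j)-G(w_{j-1})$. Every nonzero step gains at least 1, and the gains sum to at most $bN$.

We say that the data follow a *single-index model* with unit target $w^*$ if the pairs $(x_i,y_i)$ are i.i.d. and $\mathbb E[y\mid x]=\ell(x\cdot w^*)$. Here $a\,\ell(a)\ge0$ for all $a$, and $\ell$ is not almost everywhere zero. The expected score is then $\bar G(w)=Nf(\cos(w,w^*))$, where

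$$f(m)=\mathbb E_{a\sim\mathcal N(0,1)}\Big[\ell(a)\,\Phi\big(ma/\sqrt{1-m^2}\big)\Big]$$

and $\Phi$ is the normal distribution function. The function $f$ extends continuously to $[-1,1]$. Differentiation shows that it is smooth with $f'>0$ on $(-1,1)$. The standard VC bound [8] gives, with probability at least $1-e^{-d}$,

$$\sup_{w\neq0}|G(w)-\bar G(w)|=O(\sqrt{Nd}).\tag{1}$$

### B. Results

*Theorem 1:* There is a constant $C=C(b)$ with the following property. Let $d\ge C$, $T\ge1$, $L=\ln(dT)$ and $N\ge dL^C$. Let the $y_i$ and a unit vector $v$ depend arbitrarily on $x_1,\dots,x_N$, but not on the search directions. Then with probability at least $1-1/(dT)$,

$$\max_{j\le T}\cos(w_j,v)\le\max\{\cos(w_0,v),0\}+L^C\Big(\frac{N}{d^{3/2}}\Big)^{1/3}.$$

*Theorem 2:* There is an absolute constant $C$ with the following property. For every $b$, $\ell$ and $\varepsilon\in(0,1/2)$ there is an $A$ such that, in the single-index model, if

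$$d\ge A,\qquad N\ge d^{3/2}(\ln d)^C,\qquad \cos(w_0,w^*)\ge-1/2,$$

then with probability at least $1-1/d$ we have $\cos(w_j,w^*)\ge1-\varepsilon$ for all $j\ge Ad$.

To combine the theorems, fix a single-index model, let $N=\lceil d^\alpha\rceil$, and draw $w_0$ uniformly from the sphere.

- If $1<\alpha<3/2$, there is a $c>0$ such that the cosine with $w^*$ stays below $o(1)$ for $\exp(d^c)$ rounds, with probability tending to 1. By Eq. 1, the training and test scores per sentence both stay below $f(0)+o(1)$, the score of random guessing.
- If $\alpha>3/2$, then $O(d)$ rounds reach any fixed accuracy.

Theorem 1 also covers good initial weights: below the threshold, a positive initial correlation improves by only $o(1)$.

For comparison, one batch Costmargin update of [1] from $w=0$ gives a multiple of $w=\sum_iy_ix_i$. This vector has mean $N\,\mathbb E[a\,\ell(a)]\,w^*$ and total variance at most $b^2Nd$. Its angle to $w^*$ is therefore $O(\sqrt{d/N})$ in probability.

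Finally, suppose that $y_i$ has the sign of $x_i\cdot w^*$. Every term of $G$ is then nondecreasing along the segment from any $w$ to $w^*$. The failure thus occurs even when a monotone path leads from every point to a global optimum, and when Eq. 1 excludes overfitting.

### C. Conventions and Tools

Put $\lambda=N/d^{3/2}$, $L=\ln(dT)$ and $\hat w=w/\|w\|$. Rescale each $x_i$ to norm $\sqrt d$, which changes neither $G$ nor the algorithm. Given the data, $\xi_i=x_i\cdot u$ is then standard normal for $u\sim\mathcal N(0,I/d)$. For a set $S$ of sentences, the covariance matrix of $\xi_S$ is $\Sigma_S=(x_i\cdot x_k/d)_{i,k\in S}$.

The lemmas assume that $d$ is large, that $d\le N\le d^4$, and that $L$ is at most a sufficiently small power of $d$. Both theorems will be reduced to this case.

We write $X\lesssim Y$ or $X=\tilde O(Y)$ if $|X|\le CL^CY$ for a fixed constant $C$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cL^2}$. We may intersect $e^{O(L)}$ such events.

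Two routine steps are used repeatedly. First, Gaussian tails beyond $L$ standard deviations contribute $e^{-cL^2}$ and are dropped. Second, the smooth quantities below have Lipschitz constant $e^{O(L)}$ in their real parameters. A bound for fixed values of boundedly many parameters therefore extends to all values, by a union bound over a grid.

*Lemma 1:* The following hold w.o.p.

(a) For all $S$, $\|\Sigma_S-I\|\lesssim\sqrt{|S|/d}+|S|/d$. The same bound holds for the Gram matrix of every subset of $u_1,\dots,u_{2T}$.

(b) Let $\psi(a)$ be a fixed polynomial times $e^{-a^2/2}$, and let $k\in\{0,1\}$. Let $\chi_i=1$, or let $\chi_i=y_i$ in the single-index model. For all unit $e$, all $\frac12\le\|w\|\le2$ and all $r\in[d/N,1]$, the sum

$$\sum_i\chi_i\,\psi(x_i\cdot w/r)\,(x_i\cdot e)^k$$

is within $\tilde O(\sqrt{Nrd})$ of its expectation.

Moreover, for a fixed $w$ and $k=0$, the deviation is $\tilde O(\sqrt{Nr})$ for all $r\in[1/N,1]$, except with probability $e^{-L^4}$.

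*Proof:* The nonzero singular values of an $n\times d$ standard Gaussian matrix are within $\sqrt n+z$ of $\sqrt d$, except with probability $2e^{-z^2/2}$ [9]. Take $z=CL\sqrt n$ and a union bound over subsets. The rescaling multiplies each row by $1+\tilde O(d^{-1/2})$. This proves (a).

For (b), the projection $x_i\cdot w$ has bounded density. Given this projection, $x_i\cdot e$ is a bounded multiple of it plus a sub-Gaussian variable. The $p$-th absolute moment of a summand is thus at most $r(Cp)^{p/2}$. Bernstein's inequality bounds the deviation by $C(\sqrt{Nrz}+z)$, except with probability $2e^{-z}$. Use $z=CdL$ and a net of $(w,e,r)$ for the uniform claim. Use $z=2L^4$ and a grid of $r$ for the last claim. ■

*Lemma 2:* Let $\xi$ be a centered Gaussian vector with unit variances and covariance at most $\kappa I$. Suppose $|g_i|\le M$ and $\sum_i\mathbb Eg_i(\xi_i)^2\le V$. Then $\sum_ig_i(\xi_i)$ is within $C(\sqrt{\kappa Vz}+\kappa Mz)$ of its mean, except with probability $2e^{-z}$.

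*Proof:* Theorem 1(i) of Chen, Dafnis and Paouris [10] states that, under this covariance condition,

$$\mathbb E\prod_ih_i(\xi_i)\le\prod_i\big(\mathbb Eh_i(\xi_i)^\kappa\big)^{1/\kappa}$$

for nonnegative measurable $h_i$. Take $h_i=\exp(\omega(g_i-\mathbb Eg_i))$. For $|\omega|\kappa M\le1/2$, the right side is at most $\exp(\omega^2\kappa V)$. Now apply Chernoff's bound. ■

## III. Failure Below the Threshold

Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. The quantity

$$D_\sigma(w)=\sum_i\varphi_\sigma(x_i\cdot w)$$

measures the density of sentences whose two candidates are tied to within about $\sigma$. It satisfies $D_\sigma(\hat w)=\|w\|D_{\sigma\|w\|}(w)$ and

$$\mathbb E_uD_\sigma(w+tu)=D_{\sqrt{\sigma^2+t^2}}(w).\tag{2}$$

We use three scales,

$$s_0=\frac qN,\qquad s_1=\frac{d}{NL^{C_1}},\qquad R=\frac{dL^{C_1}}{N},\qquad\text{where } q=L^{C_2}.$$

From here on, $s_0$ and $s_1$ denote these scales, and step sizes carry a letter index. The constants are chosen in the following order.

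1. Using Lemma 1, choose $C_1$ so that $\|\Sigma_S-I\|\le1/2$ whenever $|S|\le15LNs_1$, and so that $D_\sigma(w)$ is within $N/100$ of its expectation for all unit $w$ and all $\sigma\in[R/2,1]$.
2. No constant hidden in $\lesssim$ will depend on $C_2$. Choose $C_2$ so that each quantity $\tilde O(q^{-1/4})$ below is $o(1)$.
3. Choose the constant $C$ of Theorem 1 much larger than $C_2$.

Theorem 1 is trivial unless $\lambda\le L^{-3C}$. Together with $N\ge dL^C$, this gives $L^{4C}\le\sqrt d$. We may therefore assume that $q\le d^{1/3}$, $N\ge dq$ and $LR=o(1)$.

For unit $w$ and $\sigma=o(1)$, the expectation of $D_\sigma(w)/N$ tends to $(2\pi)^{-1/2}\approx0.399$. Hence, for all unit $w$,

$$0.38N\le D_\sigma(w)\le0.42N\quad(R/2\le\sigma\le5R),\qquad D_\sigma(w)\le N\quad(R/2\le\sigma\le1).\tag{3}$$

No such uniform lower bound holds at much smaller scales. Call $w$ *regular* if $N/5\le D_\sigma(\hat w)\le N$ for all $\sigma\in[s_0,R]$. Since $\varphi_s\ge1/(5s)$ on $[-s,s]$, a regular vector satisfies

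$$\#\{i:|x_i\cdot\hat w|\le s\}\le5Ns\qquad\text{for all }s\ge s_0.\tag{4}$$

For $s\ge R/2$, Eq. 4 holds for every nonzero vector.

For an interval $I$ of rounds, let $\Gamma(I)$ be its total gain. Let $k_s(I)$ be the number of its steps with size in $(s/2,s]$.

*Lemma 3:* W.o.p., for every interval $I$ whose rounds all start from regular vectors, and every $s\in\{2s_0,4s_0,8s_0,\dots\}$ with $s\le s_1$,

$$k_s(I)\lesssim1+\Gamma(I)/\sqrt{Ns}.$$

*Proof:* Condition on the data and the past, and rescale the current regular vector $w$ to norm 1. We first show that

$$\Pr\big[\text{size}\in(s/2,s]\big]\le C\Pr\big[\text{gain}\ge\sqrt{Ns}/L^2\big]+e^{-cL^2}.\tag{5}$$

It suffices to treat positive steps, since the same argument applies to $-u$. Put $a_i=x_i\cdot w$ and $S=\{i:|a_i|\le3Ls\}$. By Eq. 4, $|S|\le15LNs$, so $\|\Sigma_S-I\|\le1/2$. W.o.p., for all $|t|\le s$, the difference $G(w+tu)-G(w)$ equals

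$$g(t,\xi_S)=\sum_{i\in S}y_i\big(\mathbf 1[a_i+t\xi_i>0]-\mathbf 1[a_i>0]\big).$$

Let $e=(\operatorname{sign}y_i)_{i\in S}$ and $\eta=L^{-1}(15LNs)^{-1/2}$. Let $\mathcal A\subset\mathbb R^S$ be the set of $\xi$ satisfying three conditions:

1. $g(t,\xi)>0$ for some $t\in(s/2,s]$.
2. For every $t\in[s/2,s]$, at least $c\eta Ns$ indices satisfy $-\eta<e_i(a_i/t+\xi_i)<0$.
3. $|\eta\,e^T\Sigma_S^{-1}\xi|\le1$.

Condition 3 holds w.o.p., because the Gaussian variable in it has variance at most $2/L^2$.

Condition 2 also holds w.o.p. Fix $t$, and count the indices with $e_i(a_i/t+\xi_i)\in(-3\eta/4,-\eta/4)$. We have $|a_i/t|\le6L$ and $\eta L\le1$, so the expected count is at least

$$c'\eta\sum_{i\in S}\varphi_1(a_i/t)\ge c''\eta tD_t(w)\ge 2c\eta Ns.$$

This is at least a constant times $\sqrt q/L^{3/2}$, which is much larger than $L^2$. By Lemma 2, the count is at least half its mean w.o.p. The margin of $\eta/4$ lets us pass from a grid to all $t$.

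Now translate $\mathcal A$ by $\eta e$. For $t>0$ no term of $g$ decreases, and each index in condition 2 adds at least 1. Thus every point of $\mathcal A+\eta e$ has $g(t,\cdot)\ge c\eta Ns\ge\sqrt{Ns}/L^2$ for some $t\in(s/2,s]$, and the line search gains at least as much. By condition 3, the Gaussian density at $\xi+\eta e$ is at least $e^{-2}$ times the density at $\xi\in\mathcal A$. This proves Eq. 5.

Let $A_j$ and $B_j$ indicate the two events of Eq. 5 in round $j$, set to zero if $w_{j-1}$ is not regular. Let $p_j$ and $p_j'$ be their conditional probabilities. Both $\exp\sum(A_j-2p_j)$ and $\exp\sum(p_j'/2-B_j)$ are supermartingales. So w.o.p., on every interval,

$$\sum A_j\le2\sum p_j+L^2,\qquad\sum p_j'\le2\sum B_j+2L^2.$$

Gains are nonnegative, so $\sum_IB_j\le L^2\Gamma(I)/\sqrt{Ns}$. Combining these bounds with Eq. 5 proves the lemma. ■

*Lemma 4:* W.o.p., all of $w_0,\dots,w_T$ are regular.

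The proof is given in the Appendix.

*Proof of Theorem 1:* Put $m_j=\cos(w_j,v)$, $\beta=L/\sqrt d$ and $\mu=\lambda^{1/3}\ge d^{-1/6}$. W.o.p., every round has $\|u_j\|^2\ge1/2$, $|u_j\cdot v|\le\beta$ and $|u_j\cdot\hat w_{j-1}|\le\beta$. With $\nu=\|w_j\|/\|w_{j-1}\|$, it follows that

$$\nu^2\ge1-2\beta s_j+s_j^2/2,\qquad m_j-m_{j-1}\le\beta s_j-(\nu-1)m_j.$$

Suppose $m_j\ge\mu$. Since $\nu\ge1-2\beta s_j$, the increase is at most $3\beta s_j$. If $s_j\ge8\beta$, then $\nu-1\ge\min(s_j^2,s_j)/10$. So there is no increase unless $s_j\le\bar s:=10\beta/\mu$. Summing from the last time at which the cosine was at most $\max(m_0,\mu)$, we obtain

$$m_j\le\max(m_0,\mu)+3\beta\sum_{l\le T:\ s_l\le\bar s}s_l .$$

The condition $\lambda\le L^{-3C}$ gives $2\bar s\le s_1$. The steps of size at most $s_0$ have total size at most $bNs_0=bq$. For the other steps, use Lemmas 3 and 4 with $\Gamma\le bN$. The last term above is then

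$$\lesssim\frac{q+\bar s+\sqrt{N\bar s}}{\sqrt d}\lesssim d^{-1/6}+\sqrt{\lambda/\mu}\le2\lambda^{1/3}.\qquad■$$

*Remark:* Theorem 1 remains true if each round only tries a finite set of steps, chosen adaptively before $u_j$ is drawn, and takes the best strict improvement, preferring shorter steps on ties. In Lemma 3, restrict condition 1 to these steps. In the Appendix, let $\theta_p$ be the best such step in $[-h_p,h_p]$. Nothing else changes. This covers the $(1+1)$ evolution strategy with strict acceptance and any step-size adaptation.

## IV. Success Above the Threshold

In this section the data follow a single-index model, $T=\lceil Ad\rceil$, and $\lambda$ exceeds a sufficiently large power of $L$. A useful step gains about $N/d$ in $\bar G$. This can be far smaller than the error in Eq. 1. We therefore show that the noise $Z=G-\bar G$ is much flatter along the trajectory than in the worst case.

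For $g\sim\mathcal N(0,I/d)$, define

$$Z_r(w)=\mathbb E_gZ(w+rg),\qquad H_r(w)=\frac{\partial Z_r(w)}{\partial(r^2)}.$$

Define $G_r$ and $\bar G_r$ in the same way as $Z_r$, so that $G_r(w)=\sum_iy_i\Phi(x_i\cdot w/r)$. For $\nu=\|w\|$, scaling gives $Z_r(\hat w)=Z_{\nu r}(w)$ and $H_r(\hat w)=\nu^2H_{\nu r}(w)$. By Lemma 1(b), for $\frac12\le\|w\|\le2$ and $d/N\le r\le1$,

$$\|\nabla Z_r\|\lesssim\sqrt{Nd}\,r^{-1/2},\qquad|H_r|\lesssim\sqrt{Nd}\,r^{-3/2},\qquad\|\nabla H_r\|\lesssim\sqrt{Nd}\,r^{-5/2}.\tag{6}$$

Condition on such data. Fix a unit $w$ and $0\le\tau\le d^{-1/2}$. Apply Gaussian concentration [8] to Lipschitz extensions of $Z_r$ and $H_r$ from the ball of radius $1/2$ around $w$. Except with probability $e^{-cL^4}$, for all $r\in[d/N,1/2]$,

$$|Z_r(w+\tau g)-Z_{\sqrt{r^2+\tau^2}}(w)|\lesssim1+\tau\sqrt N\,r^{-1/2},\tag{7}$$

$$|H_r(w+\tau g)-H_{\sqrt{r^2+\tau^2}}(w)|\lesssim1+\tau\sqrt N\,r^{-5/2}.\tag{8}$$

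Put $\tau_0=L^{-2}d^{-1/2}$ and $\delta=d^{-20}$. Call $w$ *good* if both of the following hold:

(i) $|H_r(\hat w)|\le\bar H(r):=(N/L)\sqrt{\tau_0/r}$ for all $r\in[\tau_0,1]$.

(ii) If $|\cos(w,w^*)|\le1-\varepsilon/4$, then $|Z(\hat w)-Z_{2\tau_0}(\hat w)|\le N/(dL)$.

*Lemma 5:* Let $w$ be a good unit vector and let $\tau\in[\tau_0,2\tau_0]$. Except with probability $e^{-cL^4}$, every vector within distance $\delta$ of $w'=w+\tau g$ is good.

*Proof:* We may assume that $\|g\|\le2$, that $|g\cdot w|\le L^2/\sqrt d$, and that $|x_i\cdot g|\le L^2$ for all $i$. Then $\nu=\|w'\|$ satisfies $|\nu-1|\le C\tau^2L^4$.

Consider (i). For $r\ge L^{-3}$, Eq. 6 gives $|H_r|/\bar H(r)\lesssim\lambda^{-1/2}$, so this ratio is at most $1/2$. For $\tau_0\le r\le L^{-3}$, use Eq. 8 at radius $\nu r$, property (i) of $w$, and $N\tau_0^3=\lambda L^{-6}$. They give

$$\frac{|H_r(\hat w')|}{\bar H(r)}\le\nu^{3/2}\Big(1+\frac{\tau^2}{\nu^2r^2}\Big)^{-1/4}+\tilde O(\lambda^{-1/2})\frac{\tau^2}{r^2}\le1-\frac{\tau^2}{20r^2}.$$

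The last step uses $(1+x)^{-1/4}\le1-x/15$ on $[0,5]$ and $\nu^{3/2}\le1+CL^{-2}\tau^2/r^2$. By Eq. 6, the slack absorbs a displacement of size $\delta$.

For (ii), we may assume $|\cos(w,w^*)|\le1-\varepsilon/5$, since otherwise there is nothing to prove. Put $\rho=\tau_0\lambda^{-1/2}\ge d/N$, and write

$$Z=Z_\rho+(G-G_\rho)-(\bar G-\bar G_\rho).$$

We bound the deviation of each term at $w'$ from its mean over $g$.

- By Eq. 7, the first deviation is $\tilde O(\lambda^{-1/4}N/d)$.
- In the second term, only sentences with $|x_i\cdot w|\le10L^2\tau_0$ matter. There are $\tilde O(N\tau_0)$ of them by Lemma 1(b). Each contributes a bounded function with second moment $O(\rho/\tau)$. Lemma 2 applies with $\kappa\lesssim\lambda$ and $V\lesssim N\rho$. The deviation is $\lesssim\sqrt{\lambda N\rho}+\lambda\lesssim(\lambda^{-1/4}+d^{-1/2})N/d$.
- The Hessian of $\bar G$ is $O(N)$ near $w$. So the third term and its mean are $O(N\rho^2)=O(\lambda^{-1}N/d)$.

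Thus $Z(w')=Z_\tau(w)+o(N/(dL))$. On the other hand, Eq. 7 and property (i) of $w$ give

$$|Z_{2\nu\tau_0}(w')-Z_\tau(w)|\le\tilde O(\sqrt{N\tau_0})+5\tau_0^2N/L=o(N/(dL)).$$

This proves (ii) at $w'$, with slack. A displacement of size $\delta$ changes the smooth terms negligibly. It changes $G$ only through sentences with $|x_i\cdot w'|\le\delta\sqrt d$. Their expected number is at most 1, so by Lemma 2 their number is $\tilde O(\lambda)=o(N/(dL))$. ■

*Lemma 6:* Let $K=\lceil L^2\rceil$. W.o.p. the following hold.

(a) Every nonzero vector in the span of $w_0,u_1,\dots,u_K$ is good.

(b) For each $j<T$ with $w_j$ good, every vector $\hat w_j+\sum_{l=1}^K\theta_lu_{j+l}$ with $\|\theta\|\ge\tau_0$ is good.

*Proof:* The span in (a) is independent of the data. For a fixed unit $w$, Lemma 1 and Bernstein's inequality give

$$|H_r(w)|\lesssim\sqrt N\,r^{-3/2}\quad(\tau_0\le r\le 1),\qquad|Z(w)-Z_{2\tau_0}(w)|\lesssim\sqrt{N\tau_0},$$

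except with probability $e^{-cL^4}$. With the same probability, only $\tilde O(1)$ sentences have $|x_i\cdot w|\le\delta\sqrt d$. The two displayed bounds are smaller than those in (i) and (ii) by a factor $\tilde O(\lambda^{-1/2})$. So all vectors within $\delta$ of $w$ are good. A $\delta$-net of the unit sphere of the span has $e^{O(L^3)}$ points, and a union bound proves (a).

For (b), condition on the data and on $w_j$. Fix $\theta$ with $\tau_0\le\|\theta\|\le d^{30}$. The vector in question has the law of a Brownian motion with covariance $I/d$ per unit time, started at $\hat w_j$ and run for time $\|\theta\|^2$.

Divide this motion into stages. At position $W$ with remaining time $V$, run for time $\tau_0^2\|W\|^2$ if $V>4\tau_0^2\|W\|^2$. Otherwise run for time $V$ and stop. On the events used in Lemma 5, one stage changes the norm by a factor $1+o(1)$. Every stage therefore has relative size in $[\tau_0,2\tau_0]$.

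The motion reaches the ball of radius $1/2$ around the origin with probability at most $2^{2-d}$. Otherwise there are $d^{O(1)}$ stages. Apply Lemma 5 to each stage. Except with probability $e^{-cL^4}$, all vectors within relative distance $\delta/2$ of the endpoint are good.

Now take a union bound over a $d^{-25}$-net of such $\theta$, which has $e^{O(L^3)}$ points. By Lemma 1(a), the $K$ directions are nearly orthonormal, so the net covers all $\theta$ in this range. If $\|\theta\|>d^{30}$, shrinking $\theta$ to norm $d^{30}$ changes the direction of the vector by $O(d^{-30})$. These $\theta$ are covered as well. ■

*Proof of Theorem 2:* By Eq. 1 and the monotonicity of $G(w_j)$, the cosine with $w^*$ never falls below $-3/4$. For the same reason, once it reaches $1-\varepsilon/2$, it stays above $1-\varepsilon$ forever. It remains to bound the number of rounds before it first reaches $1-\varepsilon/2$. We consider only these rounds.

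Assume first that $N\le d^4$. Write $w=\hat w_{j-1}$ and $m=w\cdot w^*$. Call round $j$ *clean* if its whole search line consists of good vectors. W.o.p., every clean round satisfies

$$|Z(w+\theta u_j)-Z(w)|=O\big(N/(dL)\big)\qquad\text{for all }|\theta|\le d^{-1/2}.\tag{9}$$

To see this, put $\nu=\|w+\theta u_j\|$. By (ii), we may replace the two values by $Z_{2\nu\tau_0}(w+\theta u_j)$ and $Z_{2\tau_0}(w)$. By Eq. 7, we may replace the first of these by $Z_r(w)$ with $r^2=4\nu^2\tau_0^2+\theta^2$, at a cost of $\tilde O(\lambda^{-1/2}N/d)$. By (i), the remaining difference is at most $2N/(dL)$.

When $\|u_j\|\le2$ and $|\theta|\le d^{-1/2}$,

$$\cos(w+\theta u_j,w^*)=m+\theta\,u_j\cdot(w^*-mw)+O(\theta^2).$$

Here $\|w^*-mw\|^2\ge\varepsilon/2$. Call the round *favorable* if $u_j\cdot(w^*-mw)\ge\sqrt{\varepsilon/(2d)}$. This has conditional probability at least $0.15$.

In a favorable round, the choice $\theta=c\sqrt{\varepsilon/d}$ increases $\bar G$ by at least $2\gamma N/d$, for a constant $\gamma=\gamma(\varepsilon,\ell)>0$. In contrast, w.o.p. every $|\theta|\le\tau_0$ changes $\bar G$ by only $O(N/(dL))$. By Eq. 9, a clean favorable round therefore gains at least $\gamma N/d$, and its step has size greater than $\tau_0$.

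Rounds $1,\dots,K$ are clean by Lemma 6(a). If round $j$ is clean and favorable, then Lemma 6(b), applied to $w_{j-1}$, shows that the next $K-1$ rounds are clean. W.o.p., any $K-1$ consecutive rounds include a favorable one. By induction, all rounds are clean.

If $N>d^4$, then Eq. 9 follows directly from Eq. 1, and the lemmas are not needed.

In both cases every favorable round gains at least $\gamma N/d$, so there are at most $bd/\gamma$ of them. For $A\ge10b/\gamma$, a run of $Ad$ rounds would contain more than this number w.o.p. The cosine thus reaches $1-\varepsilon/2$ within $Ad$ rounds. ■

## V. Comparison and Future Work

The closest earlier work is experimental. Hopkins and May [3] showed on synthetic candidate lists that MER training loses the ability to recover a planted weight vector as the dimension grows. Galley et al. [4] improved its scaling by taking search directions from the gradient of a smoothed score. Theorem 1 shows that, in the present model, directions informed by the data achieve something that a superpolynomial number of random directions cannot. The analyses in [11] and [12] concern exact search in several dimensions and the geometry of the candidate polytope. They do not treat the trajectory of iterated line search. A survey of the area is given in [13].

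Random line search on the 0/1 loss was proposed for classification in [14]. The guarantees of [5] concern convex objectives. Two ideas from other fields are related to the mechanism of Section III. Horner [15] used methods of statistical physics to predict freezing of the learning dynamics of a perceptron with binary weights. Arnold and Beyer [16] studied how an evolution strategy is slowed when independent noise overvalues its current point. Here the weights are continuous, steps of every size are available, and the noise comes from one fixed sample. We know of no earlier proof of a sample size threshold for MER training.

The theorems have several restrictions. They treat random directions, while the implementation tested in [1] searches along coordinates. They assume Gaussian features, two fixed candidates per sentence, and an additive integer metric, so corpus-level BLEU is not covered. Theorem 1 starts at $N=dL^C$, and the logarithmic factors around the threshold are not determined. The coordinate version is the most natural next problem. It reuses its directions, so Eq. 5 would need a different proof.

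## Appendix

We prove Lemma 4, using the notation of Section III. The idea is that a short step is selected using only the sentences that are nearly tied. The other sentences therefore move almost without bias, and they keep the neighborhood of the decision boundary populated. The remaining bias is proportional to the length of the path, which we bound first.

*Lemma 7:* W.o.p. the following holds. Let $I$ be an interval whose rounds all start from regular vectors. Suppose $\sum_Is_j^2\le\sigma^2$, where $s_0/4\le\sigma\le5R$. Then the norm of the iterate stays within a factor $1\pm0.01$ of its initial value during $I$, and

$$\sum_Is_j\lesssim\sigma\sqrt d\,q^{-1/4}.$$

*Proof:* W.o.p., each step changes the logarithm of the norm by $O(s_jL/\sqrt d+s_j^2)$. There are at most $bN$ nonzero steps. By the Cauchy–Schwarz inequality, the total change is $\lesssim\sigma\sqrt{N/d}+\sigma^2\lesssim q^{-1/2}$. This proves the first claim.

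Rescale so that the initial vector $w$ has norm 1. Let $\Delta$ be the total displacement, and let $n$ be the number of sentences decided differently by $w$ and $w+\Delta$. The number of nonzero steps is at most $\Gamma=\Gamma(I)\le bn$. Lemma 1(a) thus gives $\|\Delta\|^2\lesssim(1+n/d)\sigma^2$.

Suppose $n\ge10q$, and put $h=n/(10N)\ge s_0$. By Eq. 4, at least $n/2$ of these $n$ sentences have $|x_i\cdot w|>h$, and hence $|x_i\cdot\Delta|>h$. Lemma 1(a) gives $nh^2\lesssim(d+n)\|\Delta\|^2$, that is,

$$n^3\lesssim(N\sigma)^2(d+n)^2/d.$$

Since $N\sigma\lesssim d$, this forces $n\lesssim d$. Substituting back gives

$$\Gamma\lesssim(N\sigma)^{2/3}d^{1/3}\lesssim d.$$

This bound also holds when $n<10q$, because $N\sigma\ge q/4$ and $d\ge q$.

We now sum the step sizes in three ranges.

- Steps of size at most $s_0$ contribute at most $\min(\sigma\sqrt\Gamma,\Gamma s_0)$. The geometric mean of these two bounds is $\lesssim\sigma q^{1/2}d^{1/4}\le\sigma\sqrt d\,q^{-1/4}$.
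- Each of the $O(L)$ classes in Lemma 3 contributes at most $\sigma\sqrt{k_s(I)}\lesssim\sigma(1+d/\sqrt q)^{1/2}$.
- The remaining steps are larger than $s_1/2$. There are at most $4\sigma^2/s_1^2\lesssim1$ of them, each of size at most $\sigma$. ■

*Proof of Lemma 4:* Call $w$ *fresh* if $0.3N\le D_\sigma(\hat w)\le0.5N$ for all $\sigma\in[s_0/2,4R]$. A fresh vector is regular.

**Step 1: $w_0$ is fresh, and so is the result of any step larger than $R$.**

For $w_0$, the last claim of Lemma 1 bounds the deviation of $D_\sigma(\hat w_0)$ from its expectation by $\tilde O(\sqrt{N/\sigma})=\tilde O(N/\sqrt q)$.

Now let $w$ be any unit vector, and fix $|t|\ge R$. Put $\tau=\frac23R\sqrt{1+t^2}\le|t|$. Then $w+tu$ has the law of $w'+\tau g$, where $w'=w+\sqrt{t^2-\tau^2}\,g'$ and $g,g'$ are independent copies of $u$. W.o.p., $\|w'\|^2=(1+o(1))(1+t^2)$. Condition on $w'$ and rescale it to norm 1. Then $\tau\in[R/2,R]$, and w.o.p. $\|w'+\tau g\|=1+o(1)$.

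For $\sigma\in[s_0/4,4.5R]$, Eqs. 2 and 3 place the mean of $D_\sigma(w'+\tau g)$ in $[0.38N,0.42N]$. Only the $\tilde O(d)$ sentences with $|x_i\cdot w'|\le CLR$ matter. Lemma 2, with $\kappa\lesssim1$, $M=1/\sigma$ and $V\le N/\sigma$, bounds the deviation by $\tilde O(N/\sqrt q)$. A grid in $\sigma$ and $\arctan t$ extends this to all $|t|\ge R$.

**Step 2: Tracking the density through a sequence of steps.**

Fix an index $k$ and a value $\sigma_k\in[s_0/2,4R]$. Rescale so that $\|w_k\|=1$, and define

$$\sigma_j^2=\sigma_k^2-\sum_{k<l\le j}t_l^2.$$

We claim that w.o.p.

$$|D_{\sigma_j}(w_j)-D_{\sigma_k}(w_k)|\lesssim Nq^{-1/4}\tag{10}$$

for every $j\le T$ such that $\sigma_j^2\ge s_0^2/4$ and $w_k,\dots,w_{j-1}$ are regular.

Call round $l>k$ *live* if $\sigma_{l-1}^2\ge s_0^2/4$ and $w_k,\dots,w_{l-1}$ are regular with norms in $[0.99,1.01]$. This is determined before $u_l$ is drawn. For $j$ as in the claim, Lemma 7 and induction show that all rounds in $(k,j]$ are live. Moreover,

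$$\sum_{k<l\le j}\frac{t_l^2}{\sigma_{l-1}^2}\le\ln\frac{\sigma_k^2}{\sigma_j^2}\lesssim1,\qquad\sum_{k<l\le j}\frac{|t_l|}{\sigma_{l-1}}\lesssim\sqrt d\,q^{-1/4}.\tag{11}$$

For the second bound, split the rounds into $O(L)$ intervals on which $\sigma_{l-1}$ varies by at most a factor of 2, and apply Lemma 7 to each.

Consider one live round. Write $w,\sigma$ for its starting values, $u,t$ for its direction and step, and $a_i=x_i\cdot w$. Only the sentences in $S=\{i:|a_i|\le4L\sigma\}$ matter. By Eq. 4 and Lemma 1(a),

$$|S|\lesssim N\sigma,\qquad\|\Sigma_S-I\|\lesssim\sqrt{N\sigma/d}\lesssim1.$$

*Linearization.* Let

$$\Psi(\theta)=\sum_{i\in S}\varphi_{\sqrt{\sigma^2-\theta^2}}(a_i+\theta\xi_i).$$

Up to a negligible error, this round contributes $\Psi(t)-\Psi(0)$ to the difference in Eq. 10. The expectation of each summand does not depend on $\theta$. As in Step 1, Lemma 2 gives w.o.p.

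$$|\Psi(\theta)-\Psi(0)|\lesssim N/\sqrt q\qquad\text{whenever }\sigma^2-\theta^2\ge s_0^2/4.\tag{12}$$

For $|\theta|\le\sigma/2$, each summand of $\Psi''(\theta)$ has mean zero and absolute value at most $C(1+\xi_i^2)/\sigma^3$. Truncating at $|\xi_i|=L$ and applying Lemma 2 gives w.o.p.

$$|\Psi''(\theta)|\lesssim\frac{\sqrt{N\sigma}}{\sigma^3}\lesssim\frac{N}{\sigma^2\sqrt q}.\tag{13}$$

The first derivative is $\zeta=\Psi'(0)=\sum_Sc_i\xi_i$, where $c_i=\varphi_\sigma'(a_i)$. Both $\|c\|^2$ and $\operatorname{Var}\zeta$ are $\tilde O(N/\sigma^3)$.

*Splitting the step by scale.* Put $h_p=2^{-p}\sigma$ for $0\le p\le P=\lceil3\log_2N\rceil$, and let $S_p=\{i:|a_i|\le Lh_p\}$. Let $\theta_p$ be the step that Table I computes from the sentences in $S_p$ alone, when only intervals contained in $[-h_p,h_p]$ are eligible. Set $\theta_p=0$ if no eligible interval improves the score. Then $\delta_p=\theta_p-\theta_{p+1}$ is a function of $\xi_{S_p}$, and $|\delta_p|\le2h_p$.

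W.o.p., $|\xi_i|\le L$ for all $i$. Then every breakpoint in $[-h_p,h_p]$ comes from $S_p$, so using all sentences gives the same $\theta_p$. This has three consequences.

- If $|t|\le\sigma/2$, the selected interval lies in $[-\sigma,\sigma]$ or no interval improves. Hence $t=\theta_0$.
- If $\delta_p\ne0$, some improving interval is preferred to all intervals in $[-h_{p+1},h_{p+1}]$. The selected interval then extends beyond this range, so $h_p\le4|t|$.
- If $\theta_P\ne0$, then $t\ne0$. This happens in at most $bN$ rounds, so the terms $\theta_P\zeta$ sum to $\tilde O(1)$ in absolute value.

If $|t|\le\sigma/2$, use Eq. 13. Otherwise use Eq. 12 together with $|\theta_0\zeta|\lesssim N/\sqrt q$. In both cases,

$$\Psi(t)-\Psi(0)=\theta_P\zeta+\sum_{p<P}\delta_p\zeta+\tilde O\Big(\frac{t^2}{\sigma^2}\,\frac N{\sqrt q}\Big).$$

By Eq. 11, the error terms sum to $\tilde O(N/\sqrt q)$. It remains to sum $\delta_p\zeta$ over the rounds, for a fixed $p$. Given the past, write

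$$\zeta=\zeta'+\zeta'',\qquad\zeta'=\mathbb E[\zeta\mid\xi_{S_p}].$$

*The unbiased part.* Given the past and $\xi_{S_p}$, the variable $\delta_p\zeta''$ is a centered Gaussian with some variance $V_l\le\delta_p^2\operatorname{Var}\zeta$. Thus

$$\exp\Big(\omega\sum\delta_p\zeta''-\frac{\omega^2}{2}\sum V_l\Big),$$

with sums over live rounds, is a nonnegative martingale. Up to round $j$, Eq. 11 gives $\sum V_l\lesssim\sum t_l^2N/\sigma_{l-1}^3\lesssim N^2/q$. The maximal inequality with $\omega=\pm\sqrt q/N$ now gives $|\sum\delta_p\zeta''|\lesssim N/\sqrt q$ w.o.p., simultaneously for all admissible $j$.

*The biased part.* Given the past, $\zeta'$ is a centered Gaussian with

$$\sqrt{\operatorname{Var}\zeta'}\lesssim\|c_{S_p}\|+\sqrt{N\sigma/d}\;\|c\|.$$

Indeed, if $\|\Sigma_S-I\|\le1/2$, the Gaussian regression formula gives $\operatorname{Var}\zeta'\le2\|(\Sigma_Sc)_{S_p}\|^2$, and we write $\Sigma_Sc=c+(\Sigma_S-I)c$. Otherwise $1\lesssim\sqrt{N\sigma/d}$, and $\operatorname{Var}\zeta'\le\operatorname{Var}\zeta\lesssim\|c\|^2$ suffices.

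The kernel is flat at zero, so $|c_i|\le|a_i|/\sigma^3\le Lh_p/\sigma^3$ for $i\in S_p$. Also $h_p\le4|t|$ whenever $\delta_p\ne0$. Hence w.o.p.

$$|\delta_p\zeta'|\lesssim\frac{t^2\sqrt{N\sigma}}{\sigma^3}+\frac{|t|}{\sigma}\,\frac N{\sqrt d}.$$

By Eq. 11, these terms sum to $\tilde O(Nq^{-1/2}+Nq^{-1/4})$. This proves Eq. 10. A union bound makes it hold for every $k$ and every $\sigma_k$ in a fine grid.

**Step 3: Induction.**

Suppose $w_0,\dots,w_{j-1}$ are regular. If $s_j>R$, then $w_j$ is regular by Step 1.

Otherwise, let $k<j$ be the largest index such that $k=0$, or step $k$ has size greater than $R$, or $\sum_{k<l\le j}s_l^2\ge R^2$. By maximality, $\sum_{k<l\le j}s_l^2\le2R^2$. Rescale so that $\|w_k\|=1$. By Lemma 7, the norms of $w_k,\dots,w_j$ lie in $[0.99,1.01]$.

Given $\sigma\in[s_0,R]$, set

$$\sigma_k^2=\sigma^2\|w_j\|^2+\sum_{k<l\le j}t_l^2,$$

so that $0.99s_0\le\sigma_k\le2R$. Either $w_k$ is fresh, or $\sigma_k\ge R/2$ and Eq. 3 applies. In both cases $0.3N\le D_{\sigma_k}(w_k)\le0.5N$. Apply Eq. 10 at the grid point nearest to $\sigma_k$, and use continuity. This gives

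$$D_\sigma(\hat w_j)=\|w_j\|\big(D_{\sigma_k}(w_k)+o(N)\big)\in[N/5,N].$$

Thus $w_j$ is regular. ■

## References

[1] C. Tillmann and T. Zhang, "An Online Relevant Set Algorithm for Statistical Machine Translation," *IEEE Trans. Audio, Speech, and Language Processing*, 2008.

[2] F. J. Och, "Minimum Error Rate Training in Statistical Machine Translation," in *Proc. ACL*, 2003, pp. 160–167.

[3] M. Hopkins and J. May, "Tuning as Ranking," in *Proc. EMNLP*, 2011, pp. 1352–1362.

[4] M. Galley, C. Quirk, C. Cherry, and K. Toutanova, "Regularized Minimum Error Rate Training," in *Proc. EMNLP*, 2013.

[5] S. U. Stich, C. L. Müller, and B. Gärtner, "Optimization of Convex Functions with Random Pursuit," *SIAM J. Optimization*, vol. 23, 2013.

[6] D. Cer, D. Jurafsky, and C. D. Manning, "Regularization and Search for Minimum Error Rate Training," in *Proc. Third Workshop on SMT*, 2008.

[7] W. Macherey, F. J. Och, I. Thayer, and J. Uszkoreit, "Lattice-based Minimum Error Rate Training for Statistical Machine Translation," in *Proc. EMNLP*, 2008.

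[8] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[9] K. R. Davidson and S. J. Szarek, "Local Operator Theory, Random Matrices and Banach Spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[10] W.-K. Chen, N. Dafnis, and G. Paouris, "Improved Hölder and Reverse Hölder Inequalities for Gaussian Random Vectors," *Advances in Mathematics*, vol. 280, 2015. arXiv:1306.2410.

[11] M. Galley and C. Quirk, "Optimal Search for Minimum Error Rate Training," in *Proc. EMNLP*, 2011.

[12] A. Waite and W. Byrne, "The Geometry of Statistical Machine Translation," in *Proc. NAACL-HLT*, 2015, pp. 376–386.

[13] G. Neubig and T. Watanabe, "Optimization for Statistical Machine Translation: A Survey," *Computational Linguistics*, vol. 42, no. 1, 2016.

[14] L. Li and H.-T. Lin, "Optimizing 0/1 Loss for Perceptrons by Random Coordinate Descent," in *Proc. IJCNN*, 2007.

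[15] H. Horner, "Dynamics of Learning for the Binary Perceptron Problem," *Zeitschrift für Physik B*, vol. 86, 1992.

[16] D. V. Arnold and H.-G. Beyer, "Local Performance of the (1+1)-ES in a Noisy Environment," *IEEE Trans. Evolutionary Computation*, vol. 6, 2002.
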